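# STRONG EFFICIENCY OF THE SYSTEMATIC-SCAN GIBBS SAMPLER FOR THE MULTIVARIATE NORMAL TAIL IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Botev, Mackinlay, and Chen defined logarithmic and strong efficiency for Markov chains that sample from a rare event. They asked whether the Gibbs sampler for the multivariate normal tail has these properties. We settle the question for the systematic scan. If the threshold and the initial state grow polynomially in the rarity parameter $\gamma$, then $\mathcal O(\ln\gamma)$ sweeps suffice. However, we construct one covariance matrix for which no algorithm can decide, from the direction of the threshold, whether the chain started at the threshold needs $\mathcal O(1)$ or $\Theta(\ln\gamma)$ sweeps. We also construct a one-parameter family of covariance matrices on which both uniform notions of efficiency are undecidable, and on which the finite worst-case mixing times have no computable bound. The examples have a fixed, large dimension and can be taken arbitrarily close to the identity matrix.

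## 1 INTRODUCTION

Gibbs sampling has long been a standard way to simulate a normal vector under lower bounds (Geweke 1991, Robert 1995). The target density is

$$\pi(y)\propto\exp\left(-\tfrac12y^\top\Sigma^{-1}y\right)\mathbb I\{y\ge l(\gamma)\},\qquad y\in\mathbb R^d,\tag{1}$$

and all of its full conditionals are univariate truncated normals. We are interested in how long the sampler must run as $\gamma\uparrow\infty$ and the event $\{y\ge l(\gamma)\}$ becomes rare.

A framework for this question was given in (Botev, Mackinlay, and Chen 2017). Let $D_t(y)$ be the total variation distance from $\pi$ after $t$ steps started at $y\ge l$. For a fixed tolerance $\epsilon\in(0,1)$, put

$$T=\min\{t:D_t(y)\le\epsilon\},\qquad \overline T=\min\{t:\sup\nolimits_yD_t(y)\le\epsilon\}.$$

The chain is *strongly efficient* if $T$ stays bounded as $\gamma\uparrow\infty$, and *logarithmically efficient* if $T$ grows at most polynomially. Replacing $T$ with $\overline T$ gives the two *uniform* notions. That article proves uniform logarithmic efficiency for an independence sampler. It closes by asking for efficiency results for the Gibbs and random-walk samplers.

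In this article we determine how far this program can go for the systematic-scan Gibbs sampler. Logarithmic efficiency holds whenever the threshold and initial state grow polynomially, and strong efficiency holds if the chain starts at the mode. One might hope to complete the picture with conditions on $\Sigma$, the active constraints, and the Lagrange multipliers. We show that no checkable condition can be both necessary and sufficient:

- There is a single rational $\Sigma$ for which it is undecidable, given a rational $c$, whether the chain started at $l(\gamma)=\gamma c$ is strongly efficient.
- There is a line segment of precision matrices, each of which is at one of two extremes. Either the chain is uniformly strongly efficient for all thresholds $\gamma\Sigma c$, $c>0$, of (Savage 1962), or $\sup_yD_t(y)=1$ for every $t$ and every threshold. It is undecidable which case holds at a given rational point of the segment.

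The obstacle is not strong correlation, since the matrices can be arbitrarily close to the identity. Nor are normal tails inherently hard to simulate: see the accept-reject scheme of (Botev 2017).

Our upper bounds use familiar tools. These are the analogy between Gibbs sampling and the Gauss–Seidel iteration (Roberts and Sahu 1997), and the linear convergence of coordinate descent (Luo and Tseng 1992). For the random scan on strongly log-concave targets, much more explicit rates are in (Ascolani, Lavenant, and Zanella 2024).

On the negative side, estimating the mixing time of a chain described by a Boolean circuit is PSPACE-hard (Bhatnagar, Bogdanov, and Mossel 2010). Stability of the Skorokhod problem is undecidable when the dimension and initial state are part of the input (Gamarnik and Katz 2010). The work closest to ours is (Blondel et al. 2001), which deduces from (Hooper 1966) that nilpotence of saturated linear systems is undecidable. Those systems may have arbitrary, nonsymmetric weights.

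A precision matrix, in contrast, is symmetric, so every signal sent from one coordinate to another comes back. Symmetric networks are known to simulate convergent nonsymmetric ones when the state space is finite (Orponen 1996). Here we need an exact analog simulation of unbounded length, and the returning signals must die out from *every* initial state. Our main technical contribution is a construction that achieves this.

Section 2 reduces efficiency to finite termination of a deterministic iteration. Section 3 gives the symmetric construction, and Section 4 uses it to prove undecidability. In Section 5 we return to the option pricing example of (Botev, Mackinlay, and Chen 2017), and we end with some remaining questions.

## 2 ASYMPTOTIC BEHAVIOR OF THE GIBBS SAMPLER

The Gibbs sampler commutes with positive rescaling of the coordinates, so the following costs no generality.

**Assumption 1 (Unit Conditional Variances)** We have $\Sigma^{-1}=Q=I-W$, where $W$ is symmetric with zero diagonal.

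One step of the chain is one sweep of Algorithm 1.

> **Algorithm 1:** One sweep of the systematic-scan Gibbs sampler for (1).
>
> **Require:** $W$, $l$, and the current state $Y\ge l$.
>
> **for** $i=1,\dots,d$ **do:** replace $Y_i$ with a draw from $\mathsf N((WY)_i,1)$ truncated to $[l_i,\infty)$.
>
> **return** $Y$

Let $F_l$ be the map obtained when each draw is replaced by its mode:

$$y_i\leftarrow\max\{l_i,(Wy)_i\},\qquad i=1,\dots,d\text{ in turn}.$$

It is jointly Lipschitz in $(l,y)$, and $F_{\gamma l}(\gamma y)=\gamma F_l(y)$. Write $F=F_0$. A map is *nilpotent* if one of its iterates vanishes on the whole nonnegative orthant, and the least such number of iterations is its *index*.

The mode $x^*$ of (1) is characterized by the Karush-Kuhn-Tucker conditions

$$\lambda=Qx^*\ge0,\qquad x^*\ge l,\qquad\lambda^\top(x^*-l)=0.\tag{2}$$

Since $l$ is feasible, $\|x^*\|=\mathcal O(\|l\|)$. In terms of $u=y-x^*$, the map $F_l$ reads

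$$u_i\leftarrow\max\{l_i-x_i^*,\ (Wu)_i-\lambda_i\},\tag{3}$$

so that $F_l(x^*)=x^*$. Define $\Delta_t(y)=\|F_l^t(y)-x^*\|$.

**Lemma 1 (Comparison With the Deterministic Iteration)** There are $C>1$ and $\rho\in(0,1)$, depending only on $\Sigma$, such that for all $l$, all $y\ge l$, and all $t,n\ge0$:

$$\Delta_{t+n}(y)\le C\rho^n\Delta_t(y),\tag{4}$$

$$D_{t+n}(y)\le C\rho^n\left(C^t+\Delta_t(y)\right),\tag{5}$$

$$D_t(y)\ge1-C^{t+1}/\Delta_t(y).\tag{6}$$

*Proof.* Constants below depend only on $\Sigma$. Let $J(y)=\frac12(y^\top Qy-x^{*\top}Qx^*)$. By (2), $\|y-x^*\|^2\le C_1J(y)$ for $y\ge l$. Put $y'=F_l(y)$, and let $y^{(i)}$ be the state just after update $i$. Each update minimizes $J$ in one coordinate, so

$$J(y)-J(y')\ge\tfrac12\|y-y'\|^2,\qquad(Qy^{(i)})_i\,(y'_i-x^*_i)\le0.$$

By convexity and the second inequality,

$$J(y')\le(Qy')^\top(y'-x^*)\le\sum_i\big(Q(y'-y^{(i)})\big)_i(y_i'-x_i^*)\le C_2\|y-y'\|\,\|y'-x^*\|.$$

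Hence $J(y')\le C_3\|y-y'\|^2$. This gives $J(y')\le\frac{2C_3}{1+2C_3}J(y)$. By the Lipschitz property it also gives $J(y')\le C_4\|y-x^*\|^2$. Together these prove (4).

Next, consider a unit-variance normal variable truncated from below. The density of its distance from its mode, divided by the density of $|Z|$ for $Z\sim\mathsf N(0,1)$, is nonincreasing. That distance is therefore stochastically smaller than $|Z|$. Since the updates are Lipschitz, the chain $Y_t$ started at $y$ satisfies

$$\mathbb E\|Y_t-F_l^t(y)\|\le C_5^t.\tag{7}$$

By (4) and (7), there are $t_0$ and $K$, independent of $l$, with $\mathbb E\Delta_0(Y_{t_0})\le\frac12\Delta_0(y)+K$. Integrating against $\pi$ gives $\mathbb E_\pi\Delta_0\le2K$.

Let $\nu_i$ be the conditional law of $u_i$ when the other coordinates of $u$ are zero. Its mode is zero, so $\nu_i([-1,1])\ge\frac12$. In a general state, with $h=(Wu)_i$, the conditional law of $u_i$ has $\nu_i$-density

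$$\frac{e^{hu_i}}{\int e^{hv}\nu_i(\mathrm dv)}\ge\frac{e^{-|hu_i|}}{\mathbb Ee^{|hZ|}}.$$

Consequently, on $\{\Delta_0\le5K\}$ the one-step kernel dominates a fixed multiple of the restriction of $\bigotimes_i\nu_i$ to $[-1,1]^d$. The $t_0$-step kernel is thus minorized on this set with a constant independent of $l$.

We now use Harris' theorem in the form given by (Hairer and Mattingly 2011). If a kernel $P$ satisfies $PV\le V/2+K$ and a minorization on $\{V\le5K\}$, then its total variation distance from stationarity after $n$ steps is at most $C\rho^n(1+V)$. The constants depend only on $K$ and the minorization constant. Since $D_t$ is nonincreasing in $t$, we obtain (5) for $t=0$. The general case follows from $D_{t+n}(y)\le\mathbb ED_n(Y_t)$ and (7).

Finally, let $A$ be the ball of radius $\Delta_t(y)/2$ about $x^*$. Markov's inequality gives $\pi(A^c)\le4K/\Delta_t(y)$ and $\mathbb P(Y_t\in A)\le2C_5^t/\Delta_t(y)$. This proves (6). □

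**Theorem 1 (Efficiency Criteria)** Fix $\Sigma$ and $\epsilon\in(0,1)$.

1. If $l(\gamma)$ and the initial state grow at most polynomially, then $T=\mathcal O(\ln\gamma)$. If the initial state is $x^*$, then $T$ is bounded uniformly in $l$.
2. Let $\Sigma$ and $c$ be rational, and start the chain at $l=\gamma c$. If the sequence $F_c^t(c)$ reaches the mode for threshold $c$ in finitely many steps, then $T=\mathcal O(1)$. Otherwise $T=\Theta(\ln\gamma)$.
3. If $F$ is not nilpotent, then $\sup_yD_t(y)=1$ for all $t$ and $l$.
4. If $F$ is nilpotent with index $N$, then $N\le\overline T<\infty$ for all $l$. Moreover, $\overline T=\mathcal O(\ln\gamma)$ if $l(\gamma)$ grows at most polynomially, and $\overline T=\mathcal O(1)$ if $l=\gamma\Sigma c$ with $c>0$.

*Proof.* Part 1 is (5) with $t=0$.

In part 2, homogeneity makes $\Delta_t$ proportional to $\gamma$. If it vanishes for some $t$, apply (5). Otherwise, let $q$ be a common denominator of $c$, the corresponding mode, and the update coefficients $Q_{ij}/Q_{ii}$. All of these are rational before any rescaling. The entries of $F_c^t(c)$ and of the mode are then multiples of $q^{-dt-1}$, so $\Delta_t$ is at least a constant times $\gamma q^{-dt-1}$. By (6), $D_t>\epsilon$ for all $t$ up to a constant multiple of $\ln\gamma$. Part 1 gives the matching upper bound.

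For the remaining parts, the joint Lipschitz property gives

$$\big|\Delta_t(l+x)-\|F^t(x)\|\big|\le C_t\|l\|,\qquad x\ge0,$$

with $C_t$ independent of $x$ and $l$. If $F^t(x)\ne0$, we scale $x$ to infinity and obtain $\sup_yD_t(y)=1$ from (6). This proves part 3 and the bound $\overline T\ge N$.

If $F^N=0$, then $\sup_y\Delta_N(y)\le C_N\|l\|$, and (5) gives $\overline T=\mathcal O(\ln(2+\|l\|))$. For $l=\gamma\Sigma c$ we have $x^*=l$ and $\lambda=\gamma c$. By (4), after a number of sweeps independent of $\gamma$ and $y$, the iteration satisfies $\sum_j|W_{ij}|u_j\le\gamma c_i$ for all $i$. By (3), the next sweep gives $u=0$. Now (5) shows that $\overline T$ is bounded. □

## 3 SIMULATION OF CIRCUITS BY A PRECISION MATRIX

We now show that $F$ can carry out general computations. Write $x^+$ for the componentwise positive part, and $\|W\|_\infty$ for the largest absolute row sum of $W$.

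A *circuit* with $n$ gates consists of a vector $k$, a square matrix $B$, and a strictly lower triangular matrix $L$, all nonnegative and rational. It has a distinguished gate $h$ with $k_h=1$. The circuit defines a map $\Psi(s,g)=(s',g')$ on $[0,\infty)^{1+n}$ by

$$g'=(ks-Bg-Lg')^+,\qquad s'=s-g'_h,\tag{8}$$

where the gates are evaluated in order. Note that $0\le s'\le s$ and $\Psi(0,g)=0$. No symmetry is required.

**Proposition 1 (Symmetric Realization)** For every circuit with $n$ gates and every $\alpha\in(0,1)$, there is a rational symmetric $W$ of dimension $3(n+4)$, with zero diagonal and $\|W\|_\infty\le\alpha$, such that:

1. $F$ is nilpotent if and only if $\Psi$ is nilpotent.
2. There is a rational linear map $(s,g)\mapsto x\ge0$ such that the $F$-orbit of $x$ reaches zero if and only if the $\Psi$-orbit of $(s,g)$ does.

If a family of circuits differs only in the entry $k_1=w\in[0,1]$, then $W$ can be chosen affine in $w$.

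We first describe the matrix, and then prove the proposition with the help of one lemma.

The coordinates form three blocks $X_0,X_1,X_2$, scanned in this order. Each block lists its coordinates in the order $(g_1,\dots,g_n,a,b,e,v)$. When $a$, $b$, and $e$ are in a certain exact proportion, they act as a single coordinate that inhibits its own next value. This will suppress the returning signals. The purpose of $v$ is to force the triple into that proportion.

For small rational $\eta,\tau>0$, set

$$\sigma_i=\eta^{i-n-1},\quad\theta=\tau^2,\quad\delta=4\tau^3,\quad\beta=\frac{1+2\delta^2}{1-\delta^2},\quad\omega=\frac1{1+\beta}.$$

Thus $\beta-1=(2+\beta)\delta^2$. In each block, abbreviate $s=a+\beta b$. Define $W$ by

$$\tfrac12y^\top Wy=\sum_{j\bmod3}\big[H(X_j)+G(X_j,X_{j+1})\big],$$

where

$$H(X)=-\sum_{i>j}\frac{\sigma_i}{\sigma_j}L_{ij}g_ig_j-\frac{\omega}{\sigma_h}g_hs-(\beta-1)ab+\delta e\big((1+\beta)a-\beta b\big)-\tau^3vs,$$

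$$G(X,\bar X)=\tau^4\Big(\omega s\bar s+\sum_i\sigma_ik_ig_i\bar s-\sum_{i,j}\frac{\sigma_i}{\sigma_j}B_{ij}g_i\bar g_j\Big)+\tau^3v\bar s.$$

There are no square terms, so $W$ has zero diagonal. The coefficients in the first two terms of $H$ are $\mathcal O(\eta)$. For fixed $\eta$, all the others tend to zero with $\tau$. We choose first $\eta$ and then $\tau$ so that

$$\|W\|_\infty\le\alpha,\qquad1\le\beta\le2,\qquad\theta\sum_i\sigma_i^2k_i^2\le1,\qquad\theta\le\theta_0,$$

where $\theta_0\le1$ is the absolute constant of Lemma 2 below. One choice works for all $k_1\in[0,1]$, and $W$ is affine in $k_1$.

For the rest of this section, $t$ counts block updates under $F$. Block $t\bmod3$ is updated at time $t\ge0$, and the initial blocks carry the times $-3,-2,-1$. Write the block at time $t$ as

$$\theta^t\,\big(\sigma_1g_{t,1},\dots,\sigma_ng_{t,n},\ a_t,\ b_t,\ \delta e_t,\ \tau^{-1}v_t\big),\qquad s_t=a_t+\beta b_t.$$

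Each coordinate is replaced by the positive part of the corresponding partial derivative of $\frac12y^\top Wy$. When $X_j$ is updated at time $t$, the blocks $X_{j+1}$ and $X_{j-1}$ date from times $t-2$ and $t-1$. Using $\delta^2\theta^{-3}=16$, we get for $t\ge0$:

$$\begin{aligned}
g_t&=(ks_{t-2}-Bg_{t-2}-Lg_t-\xi_t)^+,\\
a_t&=\big(z_t+16(1+\beta)e_{t-3}-16(2+\beta)b_{t-3}\big)^+,\\
b_t&=\big(\beta z_t-(\beta-1)a_t-16\beta e_{t-3}\big)^+,\\
e_t&=\big((1+\beta)a_t-\beta b_t\big)^+,\\
v_t&=(s_{t-2}-\theta^2s_t)^+.
\end{aligned}\tag{9}$$

Here each entry of $\xi_t$ is a nonnegative linear combination of $s_{t-3}$ and the entries of $g_{t-1}$ and $g_{t-3}$, and

$$z_t=\omega(s_{t-2}-g_{t,h})+\omega\theta s_{t-1}+\theta\sum_i\sigma_i^2k_ig_{t-1,i}+v_{t-1}-\theta^{-2}v_{t-3}.\tag{10}$$

By (9), $g_t\le ks_{t-2}$ and $s_{t-2}-\theta^2s_t\le v_t\le s_{t-2}$. Hence, for $t\ge3$,

$$\omega\theta s_{t-1}\ \le\ z_t+\theta^{-2}s_{t-5}\ \le\ \omega s_{t-2}+\omega\theta s_{t-1}+3s_{t-3}.\tag{11}$$

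Call a block *synchronized* at time $t$ if $a_t=b_t=e_t$. If it is synchronized at time $t-3$, then (9) gives

$$a_t=b_t=e_t=(z_t-16a_{t-3})^+,\qquad s_t=(z_t/\omega-16s_{t-3})^+.\tag{12}$$

A synchronized block therefore stays synchronized. Also, if $s_t=0$ and $t\ge0$, then $a_t=b_t=e_t=0$, so the block is synchronized.

**Lemma 2 (Synchronization)** There is an absolute constant $\theta_0>0$ such that, if $\theta\le\theta_0$, then (12) holds for all $t\ge33$ and every nonnegative initial state.

*Proof.* For $t\ge3$ we have $e_{t-3}\le3s_{t-3}$ and $b_{t-3}\le s_{t-3}$. Thus (9) gives

$$z_t-64s_{t-3}\le s_t\le5(z_t+144s_{t-3})^+.$$

Put $\mu_t=s_t+s_{t-1}+s_{t-2}$. Combining the last display with (11), we obtain

$$s_t\le5\big(147\mu_{t-1}-\theta^{-2}s_{t-5}\big)^+,\qquad\tfrac13\theta s_{t-1}\le s_t+64s_{t-3}+\theta^{-2}s_{t-5}.\tag{13}$$

We use three consequences, in which all implied constants are absolute:

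- (i) $\mu_t=\mathcal O(\mu_{t-1})$.
- (ii) If $s_{t+5}>0$, then $s_t=\mathcal O(\theta^2\mu_{t+4})$.
- (iii) If $s_{t-4}=0$, then $\theta s_t=\mathcal O(s_{t+1}+s_{t-2})$.

It suffices to show that each block has $s_t=0$ at one of its nine updates with $6\le t\le32$. Suppose that some block does not. Shift time by 6, 7, or 8, so that $s_0,s_3,\dots,s_{24}>0$ and (13) holds for $t\ge-3$. We derive a contradiction for small $\theta$.

First, no three consecutive terms $s_{t+3},s_{t+4},s_{t+5}$ with $t\ge-4$ are all positive. Otherwise (i) and (ii) would give $\mu_t=\mathcal O(\theta^2\mu_t)$. Then $\mu_t=0$, and by (i) all later terms would vanish.

Next, let $t\in\{3,6,\dots,18\}$. Since $s_{t+3}$ and $s_{t+6}$ are positive, (i) and (ii) show that $s_{t-2}$ and $s_{t+1}$ are $\mathcal O(\theta^2\mu_t)$. If $s_{t-4}=s_{t-1}=0$, then (iii) gives $\mu_t=s_t+s_{t-2}=\mathcal O(\theta\mu_t)$, which is impossible because $s_t>0$. So at least one of $s_{t-4}$ and $s_{t-1}$ is positive. As $s_{t-3}>0$, the previous paragraph forces $s_{t-2}=0$. We have shown that

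$$s_1=s_4=\dots=s_{16}=0.$$

Now (iii) with $t=12$ and $t=15$ shows that $s_8>0$ and $s_{11}>0$. By (i) and (ii), $s_3$ and $s_6$ are then $\mathcal O(\theta^2\mu_6)$. Since $s_1=0$, (iii) with $t=5$ gives $s_5=\mathcal O(\theta\mu_6)$. Therefore $\mu_6=s_6+s_5=\mathcal O(\theta\mu_6)$, contradicting $s_6>0$. □

*Proof of Proposition 1.* We first show that every orbit of $F$ follows the circuit after a bounded time. By (11), (12), and $1/\omega\le3$,

$$s_t\le(s_{t-1}+s_{t-2}-7s_{t-3})^+,\qquad t\ge33.\tag{14}$$

Suppose that $t\ge34$ and $s_t>0$. Since $s_{t-1}\le s_{t-2}+s_{t-3}$, inequality (14) gives $s_{t-3}<\frac13s_{t-2}$. It follows that $s_{t-1}\le\frac43s_{t-2}$ and $s_t\le\frac73s_{t-2}$. Applying (14) once more yields $s_{t+1}=0$.

Thus no two consecutive terms are positive from time 34 onward. Moreover, if $t\ge34$ and $s_t=0$, then $s_{t+2}=0$. Indeed, by (14), $s_{t+2}>0$ would require $s_{t+1}>0$.

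Hence $s_t=0$ for all $t\ge34$ of one parity. By (9), the entire block vanishes at all times $t\ge36$ of that parity. For $t\ge39$ of the other parity we then have $\xi_t=0$ and $z_t=\omega(s_{t-2}-g_{t,h})$. By (9) and (12),

$$(s_t,g_t)=\Psi(s_{t-2},g_{t-2}).\tag{15}$$

If $\Psi$ is nilpotent, all $s_t$ therefore vanish after a bounded time. By (9), so do all coordinates, and $F$ is nilpotent.

Conversely, every orbit of $\Psi$ occurs in this way. Given $(s,g)$, let the blocks at times $-3$ and $-1$ be zero, and set

$$g_{-2}=g,\qquad a_{-2}=b_{-2}=e_{-2}=\omega s,\qquad v_{-2}=0.$$

This defines $x$, and all three blocks are synchronized. We claim that the blocks vanish at odd times and that (15) holds at even times $t\ge0$.

At an even time, the induction step is the computation leading to (15). At an odd time, $s_{t-2}=0$ gives $g_t=0$ and $v_t=0$. Also $s_{t-1}\le s_{t-3}$ by (15), so (10) gives $z_t\le3s_{t-3}$, and then (12) gives $s_t=0$. This proves the claim, and with it part 2 and the remaining implication of part 1. □

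## 4 UNDECIDABILITY OF STRONG AND UNIFORM EFFICIENCY

It remains to build suitable circuits of fixed size. A Turing machine is *immortal* if it runs forever from some state and some tape, where infinitely many cells may be nonblank. It is undecidable whether a given machine is immortal (Hooper 1966).

We code stacks by points of a Cantor set, as in (Siegelmann and Sontag 1995). The use of Hooper's theorem, and the idea of amplifying a defect until it shuts the system down, follow (Blondel et al. 2001). To keep the size fixed, we store the machine in a single coefficient that also drives a clock.

An *expression* is a function built from variables and rational constants by sums, rational multiples, and positive parts. Expressions are closed under maxima and minima. Consider expressions

$$f:[0,1]^r\times[0,1]\to[0,1]^r,\qquad P:[0,1]^r\to[0,\infty),$$

and write $f_w=f(\cdot,w)$. A point $u$ *survives* under $f_w$ if $P(f_w^j(u))=0$ for all $j\ge0$.

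**Lemma 3 (One Map for All Machines)** There are fixed $r,f,P$ with the following property. From any Turing machine $M$, one can compute rational $w\in(0,1)$ and $u_0\in[0,1]^r$ such that:

1. Some point survives under $f_w$ if and only if $M$ is immortal.
2. The point $u_0$ survives under $f_w$ if and only if $M$ runs forever from its initial state on the blank tape.

*Proof.* Code the states and symbols of $M$ by binary words of equal length, with the blank coded by zeros. Let $M$ halt on unused words, which does not affect immortality.

Fix an interpreter with a finite control and finitely many infinite binary stacks. Three stacks hold the state of $M$ and the two halves of its tape, one holds a program, and the rest are scratch space. An ordinary instruction pushes a bit, or pops a bit and branches. A special instruction, *load*, clears the scratch stacks and overwrites the program stack with

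$$0^j\,1\,\langle M\rangle\,000\ldots,\tag{16}$$

where $j\ge1$ and $\langle M\rangle$ is a self-delimiting description of $M$.

After *load*, the interpreter discards the leading zeros and reads the description. It stops if $M$ halts in the current configuration. Otherwise it performs one step of $M$ and returns to *load*. This is the usual main loop of a universal machine. Whatever the stacks contain, a pass takes at most $j+K_M$ instructions, where $K_M$ is computable from $M$.

Represent a stack $b_1b_2\ldots$ by the number $\sum_i2b_i3^{-i}$. Pushing $b$ is the map $x\mapsto(x+2b)/3$. Popping $b$ is the map $x\mapsto3x-2b$ on $[2b/3,(2b+1)/3]$. Let $w$ represent (16), so that $0<w\le3^{-j}$, and choose $j$ with $(j+K_M)w\le\frac12$.

Add a coordinate that codes the control states by distinct rationals in $[0,1]$. Add also a clock, which *load* resets to zero and every other instruction increases by $w$. Let $\Omega\subset[0,1]^r$ consist of the points at which:

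- the control coordinate codes a state that does not stop;
- the clock is at most $\frac12$;
- the stack about to be popped, if any, lies outside $(\frac13,\frac23)$.

This is a union of finitely many disjoint closed boxes $\Omega_i$. On each box, the instruction is a rational affine function $f_i(u,w)$ that does not depend on $M$. Use the sup-norm distance, and let $K$ be the reciprocal of the least distance between two boxes. Define, componentwise,

$$f(u,w)=\max_i\big(\min\{f_i(u,w),1\}-K\operatorname{dist}(u,\Omega_i)\big)^+,\qquad P(u)=\operatorname{dist}(u,\Omega).$$

These are expressions, and $f_w$ executes the interpreter on $\Omega$. The code of a configuration of $M$, taken at *load* with the clock at zero, therefore survives exactly when $M$ runs forever from it. This proves part 2 and one direction of part 1.

Conversely, suppose that some point survives. The clock forces its orbit to visit *load*. At that moment, each stack coordinate codes either an infinite word, or a finite word followed by a remainder in $(\frac13,\frac23)$. A surviving orbit never attempts to pop such a remainder. Replacing the remainders by zeros thus gives an infinite run of the interpreter, so $M$ is immortal. □

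**Lemma 4 (From Maps to Circuits)** For any expressions $f,P$ as above, there are circuits $\Psi_w$, indexed by rational $w\in[0,1]$ and differing only in $k_1=w$, such that:

1. $\Psi_w$ is nilpotent if and only if no point survives under $f_w$.
2. From a rational $u$ one can compute a rational state whose $\Psi_w$-orbit reaches zero if and only if $u$ does not survive.

*Proof.* Designate $r+1$ gates as registers. For a state with $s>0$, let $(u,\zeta)\in[0,1]^{r+1}$ list the values $\min\{g_i/s,1\}$ of the registers.

The first gate computes $ws$. For each register $i$, include the gates $(s-g_i)^+$ and $(s-(s-g_i)^+)^+$. These supply $su$, $s\zeta$, and $s(1-\zeta)$.

Every gate satisfies $g'_i\le Ks$ for a constant $K$ independent of $w$, so its complement $Ks-g_i'$ can be added as a gate. A positive coefficient on $g'_i$ can then be exchanged for a negative coefficient on its complement. Hence the positive part of any rational linear combination of $s$ and earlier gates can be computed in the form (8). If the resulting coefficient of $s$ is negative, the gate is simply zero. By induction, $s$ times any nonnegative expression in $(u,\zeta,w)$ can be computed by a gate.

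Let the distinguished gate be $g_h'=(s-2s(1-\zeta))^+=s(2\zeta-1)^+$. Let the new register values be $sf_w(u)$ and $s(2\zeta+P(u))$. If $\zeta\le\frac12$, then $s'=s$ and

$$(u,\zeta)\mapsto\big(f_w(u),\ \min\{1,2\zeta+P(u)\}\big).$$

If $\zeta>\frac12$, then either $s'=0$, or the last register exceeds $s\ge s'$ and the new $\zeta$ equals 1. In both cases the state is zero after three steps.

Start with $s=1$ and registers $(u,0)$. If $u$ survives, then $s=1$ forever. Otherwise $\zeta$ becomes positive and at least doubles at each step until it exceeds $\frac12$. This proves part 2, and shows that a surviving point prevents nilpotence.

If no point survives, compactness gives $J$ and $\zeta_0>0$ such that $\sum_{j<J}P(f_w^j(u))\ge\zeta_0$ for all $u$. From every state with $s>0$, the value of $\zeta$ then exceeds $\frac12$ within a bounded number of steps. So $\Psi_w$ is nilpotent. □

We can now state the main result.

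**Theorem 2 (Undecidability of Efficiency)** There are fixed dimensions $d'$ and $d''$ such that the following hold for Algorithm 1, for all $\alpha,\epsilon\in(0,1)$.

1. There are rational symmetric $d'\times d'$ matrices $W_0,W_1$ such that $\Sigma_w^{-1}=I-W_0-wW_1$ satisfies $\|\Sigma_w^{-1}-I\|_\infty\le\alpha$ for all $w\in[0,1]$. Each $w$ falls in exactly one of the following cases, and no algorithm decides which for rational $w$.
   - (U) The chain is uniformly strongly efficient for every $l=\gamma\Sigma_wc$ with $c>0$. It is uniformly logarithmically efficient for every polynomially growing $l$.
   - (N) For every $l$ and $t$, we have $\sup_yD_t(y)=1$.
2. For every computable integer-valued function $\varphi$ on the rationals, there is a rational $w$ in case (U) such that $\overline T>\varphi(w)$ for every $l$.
3. There is a rational $d''\times d''$ covariance matrix with $\|\Sigma^{-1}-I\|_\infty\le\alpha$ for which the following problem is undecidable. Given a rational $c$ with $\max_ic_i>0$, determine whether the chain started at $l=\gamma c$ has $T=\mathcal O(1)$ or $T=\Theta(\ln\gamma)$.

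*Proof.* Apply Lemma 4 to the map of Lemma 3, and then apply Proposition 1. This gives matrices $W=W_0+wW_1$ whose dimension does not depend on $\alpha$. Since $\|W\|_\infty<1$, each $I-W$ is positive definite.

By Theorem 1, case (U) holds if $F$ is nilpotent, and case (N) holds otherwise. For the value of $w$ computed from $M$, case (N) therefore holds exactly when $M$ is immortal. Hooper's theorem proves part 1.

If part 2 failed for some $\varphi$, then the bound $N\le\overline T$ would show that $F$ is nilpotent exactly when $F^{\max\{\varphi(w),1\}}=0$. This map is piecewise linear with rational coefficients, so the identity can be checked by finitely many linear programs. That contradicts part 1.

For part 3, treat $w$ as a state variable. That is, apply Lemma 4, with $k_1=0$, to the parameter-free map $(u,w)\mapsto(f_w(u),w)$. Fix a rational $\alpha_0\in(0,\alpha/3]$. By Lemma 3, Proposition 1, and the undecidability of halting on the blank tape, we obtain one $d\times d$ matrix $W$ with $\|W\|_\infty\le\alpha_0$ for which it is undecidable whether the $F$-orbit of a rational $x\ge0$ reaches zero. It remains to encode $x$ in a threshold.

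Put $d''=5d$. Partition the deviation from the mode as $(p,q,y)\in\mathbb R^{2d}\times\mathbb R^{2d}\times\mathbb R^d$, scanned in this order. With $E=(I,-I)\in\mathbb R^{d\times2d}$, define

$$I-\Sigma^{-1}=\begin{pmatrix}0&-\alpha_0I&\alpha_0E^\top\\-\alpha_0I&0&0\\\alpha_0E&0&W\end{pmatrix}.$$

Its absolute row sums are at most $3\alpha_0\le\alpha$. Let $W_L$ be the strictly lower triangular part of $W$. Given $x$, scale it so that $\|x\|_\infty\le1$ and

$$(I-W_L)x=\alpha_0Ep^\circ\quad\text{for a rational }p^\circ\in[0,1]^{2d}.$$

Now set

$$\lambda=(\mathbf1,0,0),\qquad x^*=\Sigma\lambda,\qquad c=x^*-\big(0,\ (\mathbf1+p^\circ)/\alpha_0,\ 0\big).$$

By (2), $x^*$ is the mode for threshold $c$. As $x^*\ne0$, we have $\max_ic_i>0$. The updates (3) become

$$p\leftarrow(\alpha_0E^\top y-\alpha_0q-\mathbf1)^+,\qquad q\leftarrow\max\Big\{-\frac{\mathbf1+p^\circ}{\alpha_0},-\alpha_0p\Big\},\qquad y_i\leftarrow(Wy+\alpha_0Ep)_i^+.$$

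Starting at $c$ means that $p=0$, $q=-(\mathbf1+p^\circ)/\alpha_0$, and $y=0$. The first sweep gives $(p^\circ,-\alpha_0p^\circ,x)$. Since $\alpha_0+\alpha_0^2<1$, the second gives $(0,0,F(x))$. The map $F$ does not increase the sup-norm, so $p$ and $q$ remain zero afterwards.

The iteration therefore reaches the mode exactly when the $F$-orbit of $x$ reaches zero. Part 2 of Theorem 1 completes the proof. □

## 5 EXAMPLE: DOWN-AND-OUT CALL OPTION

Theorem 1 is easy to apply when the entries of $W$, which are the partial correlations, all have the same sign. If $W\le0$, then $F=0$, and the uniform bounds of part 4 apply. If $W\ge0$ and some $W_{ij}>0$, then coordinates $i$ and $j$ of a positive vector stay positive under $F$. In that case $F$ is not nilpotent.

The option in (Botev, Mackinlay, and Chen 2017) has the Brownian covariance $\Sigma_{ij}=\min\{t_i,t_j\}$. Its inverse is tridiagonal with negative entries next to the diagonal. With two or more monitoring dates, we thus have $W\ge0$ and $W\ne0$. The Gibbs sampler is strongly efficient when started at $x^*$, but $\overline T=\infty$ for every barrier and strike. So the uniform guarantee for the independence sampler does not carry over to the Gibbs sampler in this example.

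With mixed signs, a positive partial correlation no longer rules out uniform efficiency. The one-gate circuit $g'=s$, $s'=0$ is nilpotent. Proposition 1 turns it into a $15\times15$ matrix $W$ that has positive entries and a nilpotent $F$.

## 6 CONCLUSIONS

We have examined all four notions of Markov chain efficiency for the systematic-scan Gibbs sampler on the normal tail. Logarithmic efficiency always holds for polynomially growing data. Strong efficiency from the threshold, uniform logarithmic efficiency, and uniform strong efficiency are undecidable, even in fixed dimension and with nearly independent coordinates.

The examples are special. Their dimensions are determined by the size of an interpreter, and we have not computed them. The matrices satisfy exact algebraic relations, and the thresholds in part 3 of Theorem 2 have tight constraints with zero multipliers. It would be interesting to find the smallest dimension in which undecidability occurs, and to know whether it persists for the random scan. The corresponding questions for random-walk Metropolis are not treated here.
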